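# A Short Proof of Point Identification of LATE with Two Imperfect Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2023) shows that the local average treatment effect (LATE) is point identified by two instruments, one that may violate exclusion and one that may violate monotonicity. This paper gives a simpler proof under the same assumptions. Once each potential outcome is measured from its mean among compliers, the first instrument has no remaining effect on average. This observation yields linear equations for the complier means whose coefficients are observed treatment probabilities, and no outcome mixture has to be decomposed. The proof also corrects a weight in the original formula for LATE. Its main step remains valid in a model with defiers, where the subgroup shares are not identified.

**Keywords:** local average treatment effect, imperfect instruments, direct effects, point identification

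## 1 Introduction

An instrument that is excluded, monotone, and independent identifies the average treatment effect for compliers (Imbens and Angrist, 1994; Angrist, Imbens, and Rubin, 1996). The classical proof is a cancellation. People whose treatment does not respond to the instrument contribute equally at both of its values, so they drop out of the comparison.

The cancellation fails when the instrument affects the outcome directly. A subsidy, for instance, raises the income of participants who would have enrolled without it. Wang (2023, Theorem 1) shows that LATE is still identified if the average direct effect is common to all compliance types and a second instrument shifts their shares. That proof writes the observed outcome means as mixtures over the types and solves for the components it needs.

This paper proves the theorem by restoring the cancellation. I subtract from each potential outcome its unknown mean among compliers. Compliers then contribute zero by construction. The subtraction also removes the common direct effect, so everyone else again contributes equally at both values of the instrument. The comparison must therefore equal zero, and this restriction determines the means that were subtracted. The full proof takes three short paragraphs and uses no outside result.

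### 1.1 Related Literature

The theorem and its assumptions are due to Wang (2023). A second route to it comes from work that uses an auxiliary variable to identify effects within principal strata, including Jo (2002), Ding et al. (2011), Jiang, Ding, and Geng (2016), and Jiang and Ding (2021). The closest result is Theorem 1 of Jiang, Ding, and Geng (2016), stated for a binary outcome. It identifies the mean outcome of each of the three types in each arm, under the ratio form of the relevance condition used here. Wang's theorem follows from that argument by transferring the direct effects to compliers and averaging. These are the two earlier routes that I know, and both decompose mixtures. Section 3 compares them with the present proof.

The devices I combine are not new. The cancellation is that of Imbens and Angrist (1994), and Abadie (2002) applies it to each treatment state separately. Subtracting an unknown quantity and requiring the remainder to be mean independent of the instrument is the idea of g-estimation (Robins, 1994).

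Bruneel-Zupanc and Beyhum (2024) also pair an exogenous but included variable with an excluded but endogenous one. They exploit an unobservable that is independent of the first given the second. Their LATE result requires a value of the excluded variable at which the other variable does not move the propensity score, which is not assumed here. Small (2011) studies interactions between assignment and covariates as instruments when assignment has a direct effect.

Section 2 sets out the model and Section 3 states the theorem. Section 4 discusses estimation, Section 5 allows for defiers, and Section 6 concludes. The proofs are in the Appendix.

## 2 Heterogeneous Treatment Effects Model

The researcher observes $(Y,D,Z,W)$, where $Y$ is a real outcome, $D$ is a binary treatment, and $Z$ and $W$ are binary instruments. For $d,z\in\{0,1\}$, let $D_z$ be the potential treatment and let $Y_{d,z}$ be the potential outcome, which has a finite mean. Then

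$$
D=D_Z,\qquad Y_d=Y_{d,Z},\qquad Y=Y_{D,Z}.
$$

The type $G=(D_1,D_0)$ takes the values $\mathrm{AT}=(1,1)$ for always takers, $\mathrm{NT}=(0,0)$ for never takers, $\mathrm{CP}=(1,0)$ for compliers, and $\mathrm{DF}=(0,1)$ for defiers. The parameter of interest is

$$
\mathrm{LATE}=E[Y_1-Y_0\mid \mathrm{CP}].
$$

A parameter is point identified if, under the maintained assumptions, it is determined by the distribution of $(Y,D,Z,W)$.

## 3 Identifying LATE with Two Imperfect Instruments

The following are Assumptions 2 and 3 of Wang (2023).

**Assumption 1** (Instruments $Z$ and $W$). For all $d,z,w\in\{0,1\}$:

- (i) Direct effects: $E[Y_{d,1}-Y_{d,0}\mid G=g]$ has the same value $\rho_d$ for $g=\mathrm{AT},\mathrm{NT},\mathrm{CP}$.
- (ii) Monotonicity: $D_1\ge D_0$.
- (iii) Independence: $(Z,W)\perp\!\!\!\perp Y_{d,z}\mid G$ and $Z\perp\!\!\!\perp G\mid W$.
- (iv) Relevance: $\Pr(\mathrm{CP})>0$.
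- (v) Overlap: $\Pr(Z=z,W=w)>0$.

**Assumption 2** (Relevance of $W$). For both $g=\mathrm{AT}$ and $g=\mathrm{NT}$,

$$
\Pr(g\mid W=1)\Pr(\mathrm{CP}\mid W=0)\neq\Pr(g\mid W=0)\Pr(\mathrm{CP}\mid W=1).
$$

I take as unknowns the four complier means

$$
m_{d,z}=E[Y_{d,z}\mid \mathrm{CP}].
$$

The data determine the treatment probabilities, the first stage, and the outcome contrasts:

$$
\begin{aligned}
p_d(z,w)&=\Pr(D=d\mid Z=z,W=w),\\
c(w)&=p_1(1,w)-p_1(0,w),\\
r_d(w)&=E[\mathbf 1\{D=d\}Y\mid Z=1,W=w]-E[\mathbf 1\{D=d\}Y\mid Z=0,W=w].
\end{aligned}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. For each $d$, the pair $(m_{d,1},m_{d,0})$ is the unique solution of*

$$
r_d(w)=m_{d,1}\,p_d(1,w)-m_{d,0}\,p_d(0,w),\qquad w=0,1. \tag{1}
$$

*Moreover,*

$$
\rho_d=m_{d,1}-m_{d,0},\qquad
\mathrm{LATE}=\frac{E\big[c(W)\,(m_{1,Z}-m_{0,Z})\big]}{E[c(W)]}. \tag{2}
$$

*In particular, $\rho_1$, $\rho_0$, and $\mathrm{LATE}$ are point identified.*

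The proof is in Appendix A.1. Equation (1) says that the contrast in $Z$ is what it would be if everyone had the compliers' mean outcomes. Selection bias is present at both values of $Z$, but in the same amount. Assumption 2 says that the observed $2\times2$ table $p_d$ is nonsingular.

The two earlier routes first identify the shares of the three types. They then expand the outcome mean in each of the four $(D,Z)$ cells over the types it contains, and solve the resulting equations for the treated and for the untreated. Among the complier means this yields only $m_{1,1}$ and $m_{0,0}$, because no complier has $D\ne Z$. A further step imputes $m_{1,0}$ and $m_{0,1}$ from the direct effects on the other types.

Here a single cancellation, the same for both treatment states, replaces the four expansions and the imputation. All four complier means appear in (1) on an equal footing. The type shares play no part in deriving (1), and serve only to translate Assumption 2 and to weight the final average. A $2\times 2$ system remains, and it is equivalent to Wang's after a change of unknowns. The simplification lies in how the system is reached and in solving directly for the means that enter LATE.

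## 4 Estimation

Given an i.i.d. sample, solve (1) with sample cell means and substitute the solution into the sample version of (2). The result is a rational function of finitely many sample averages, with denominators that are nonzero in the population. If $E[Y^2]<\infty$, it is asymptotically normal by the central limit theorem and the delta method.

Formula (2) differs from the expression on which Wang (2023) bases estimation. In the present notation that expression equals $E[m_{1,Z}-m_{0,Z}]$, which averages over the distribution of $Z$ in the whole population. Assumption 1 makes $Z$ independent of $G$ only conditionally on $W$, so the distribution among compliers can be different. The discrepancy is

$$
\mathrm{LATE}-E[m_{1,Z}-m_{0,Z}]=(\rho_1-\rho_0)\big\{\Pr(Z=1\mid\mathrm{CP})-\Pr(Z=1)\big\}.
$$

For an example, let $Y_{d,z}=dz$ and $\Pr(W=1)=1/2$. Let $Z$ and $G$ be independent given $W$, with

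$$
\Pr(Z=1\mid W=w)=\Pr(\mathrm{CP}\mid W=w)=\frac{1+2w}{4},
$$

and split the remaining probability equally between always takers and never takers. Assumption 1 holds, and so does Assumption 2 because $1/32\ne9/32$. Here $\mathrm{LATE}=\Pr(Z=1\mid\mathrm{CP})=5/8$, whereas $E[m_{1,Z}-m_{0,Z}]=1/2$.

The statement of Wang's theorem is unaffected. The original formula is correct when $Z\perp\!\!\!\perp W$ or $\rho_1=\rho_0$, and both conditions hold in that paper's simulations.

## 5 Extension

The derivation of (1) uses monotonicity only to ensure that everyone who responds to $Z$ belongs to a type with the compliers' mean outcomes. It therefore tolerates defiers who resemble compliers. Angrist, Imbens, and Rubin (1996) and de Chaisemartin (2017) consider related conditions for an excluded instrument.

**Assumption 3** (Defiers). Either there are no defiers, or $E[Y_{d,z}\mid\mathrm{DF}]=m_{d,z}$ for all $d,z$.

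**Proposition 1.** *Let Assumption 1 (i), (iii)–(v) and Assumption 3 hold, and let the tables $p_0$ and $p_1$ be nonsingular. Then (1) identifies the four complier means, and hence $\rho_1$ and $\rho_0$. If also $Z\perp\!\!\!\perp W$, then $\mathrm{LATE}=E[m_{1,Z}-m_{0,Z}]$ is identified.*

The type shares are not identified in this model. In the example of Section 4, move a small probability $\varepsilon$ from always takers to compliers, and the same amount from never takers to defiers, at each value of $W$. The distribution of $(Y,D,Z,W)$ does not change. The first step of the mixture arguments is thus unavailable, while the cancellation still applies.

## 6 Conclusion

Identification with two imperfect instruments follows from the classical LATE cancellation, applied to outcomes centered at their complier means. The first instrument supplies one linear restriction on these means for each treatment state and each value of the second instrument. Relevance of the second instrument makes the restrictions linearly independent. This proves Wang's theorem under its original assumptions, including the case of dependent instruments.

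## A Appendix

Roman numerals refer to Assumption 1. Parts (iv) and (v) justify conditioning on $\mathrm{CP}$ and on each value of $(Z,W)$.

### A.1 Proof of Theorem 1

Fix $d$. By (i), the selection bias $b(G)=E[Y_{d,z}\mid G]-m_{d,z}$ does not depend on $z$. It is zero for compliers, and by (ii) everyone else has $D_1=D_0$. So $\mathbf 1\{D_z=d\}\,b(G)$ does not depend on $z$ either. Conditioning on $G$ and using the two parts of (iii) in turn gives

$$
\begin{aligned}
E\big[\mathbf 1\{D=d\}(Y-m_{d,z})\mid Z=z,W=w\big]
&=E\big[\mathbf 1\{D_z=d\}\,b(G)\mid Z=z,W=w\big]\\
&=E\big[\mathbf 1\{D_z=d\}\,b(G)\mid W=w\big].
\end{aligned}
$$

The left side therefore takes the same value at $z=1$ and $z=0$, which is (1).

By (ii) and (iii),

$$
p_d(z,w)=\Pr(D_1=D_0=d\mid W=w)+\mathbf 1\{z=d\}\Pr(\mathrm{CP}\mid W=w). \tag{3}
$$

Assumption 2 says that the two probabilities on the right, as vectors indexed by $w$, are linearly independent. Hence so are $p_d(1,\cdot)$ and $p_d(0,\cdot)$, and (1) has only one solution.

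Finally, $\rho_d=m_{d,1}-m_{d,0}$ is (i) for compliers, and (iii) gives $\mathrm{LATE}=E[m_{1,Z}-m_{0,Z}\mid\mathrm{CP}]$. This is the ratio in (2), because $\Pr(\mathrm{CP}\mid Z,W)=c(W)$ by (iii) and (3). ∎

### A.2 Proof of Proposition 1

Assumption 3 makes $b(G)$ zero for defiers as well as compliers, so $b(G)=0$ whenever $D_1\ne D_0$. The first paragraph of Appendix A.1 then gives (1), whose solution is unique because $p_d$ is nonsingular. As before, $\rho_d=m_{d,1}-m_{d,0}$ and $\mathrm{LATE}=E[m_{1,Z}-m_{0,Z}\mid\mathrm{CP}]$. If $Z\perp\!\!\!\perp W$, then (iii) implies $Z\perp\!\!\!\perp G$, and the conditioning on $\mathrm{CP}$ can be dropped. ∎
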